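# The Cost of Choosing a Side: Index Estimation by the Jump-Preserving Criterion in a Single-Index Multiplicative Model

Claude

*Autonomous unpublished manuscript*

**Abstract** The jump-preserving least product relative error (LPRE for short) criterion keeps the best of a left, a right and a centred local fit at each design point, and is then minimized over the index. This paper finds the limit law of the minimizer when the kernel weights are normalized and the design is trimmed. The design has a smooth, compactly supported density, and the link is piecewise $C^3$. The errors are independent of the design, with moments of all orders and a nonconstant loss. The bandwidth is $h\asymp n^{-\gamma}$ with $1/5\le\gamma<1/4$. Under these conditions, the random choice between left and right in the smooth part of the link dominates the usual score. For a smooth link, the minimizer is asymptotically normal at rate $\sqrt n\,h$, so it is not root-$n$ consistent. For a link with jumps, it is root-$n$ normal, with an explicit covariance that does not involve the derivative of the link. A small penalty on one-sided fits removes the effect. The penalized estimator converges faster than root-$n$ when there are jumps, and otherwise coincides with the centred estimator with probability tending to one.

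**Keywords** Discontinuous link function, Jump-preserving estimation, Least product relative error, Profile criterion, Single-index multiplicative model

**2020 MR Subject Classification** 62G05, 62G08, 62G20

## 1 Introduction

Jump-preserving smoothers estimate a discontinuous curve without first locating its jumps. The method of [12] fits a line on each side of the target point and keeps the fit with the smaller residual mean square. The method of [4] adds a centred fit and a threshold. Where the curve is smooth, both one-sided fits converge at the usual rate, so the choice between them appears harmless.

Single-index models extend smoothing to several predictors. For a smooth link, the index can be estimated at the root-$n$ rate with a bandwidth of order $n^{-1/5}$ (see [6]). Minimum average variance estimation (MAVE for short) estimates it by averaging normalized local residual sums (see [14–15]). For links with jumps, [10] placed the smallest of three residual mean squares inside MAVE, and [5] developed a procedure that adapts to the error law. A jump also carries information about the index. In parametric change-plane regression, least squares attains rate $n$ (see [7]), and smoothed least squares is asymptotically normal at a rate faster than root-$n$ (see [13]).

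For positive responses, the LPRE loss of [1] was applied in [11] to the single-index multiplicative model

$$Y=\exp\{g(X^{\mathrm T}\beta_0)\}\,\varepsilon. \tag{1.1}$$

Chen and Yang [2] allowed $g$ to jump. Their optimization problem (2.4) minimizes over local lines, then over three windows, and finally over the index. They propose an iteration for it, and their Theorem 3.4 assigns the resulting estimator the covariance of the smooth case, referring to [11] for the proof.

We ask what the minimum over windows does to the index that minimizes such a criterion. To our knowledge this question has not been studied. The theory of smooth profile criteria does not answer it, and parametric change-plane criteria contain no local choice of window.

We work with normalized weights and trimming, under Conditions (C1)–(C5) below. These include errors independent of $X$ and $h\asymp n^{-\gamma}$ with $1/5\le\gamma<1/4$. The choice of side adds to the criterion a random slope of order $1/(\sqrt n h)$, which exceeds the usual score by the factor $1/h$. We prove a central limit theorem for this slope and obtain three results.

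1. If $g$ is smooth, then $\sqrt n h(\widehat\beta-\beta_0)$ has a nondegenerate normal limit. At $h\asymp n^{-1/5}$, the error has exact order $n^{-3/10}$.
2. If $g$ has jumps, the curvature of the criterion also grows by the factor $1/h$. The two factors cancel, and $\sqrt n(\widehat\beta-\beta_0)$ is asymptotically normal with a new covariance.
3. A penalty slightly larger than $(nh)^{-1/2}$ on one-sided fits removes the random slope. The estimator then beats the root-$n$ rate if there are jumps, and reduces to the centred estimator if there are none.

These statements concern minimizers of the criterion. The iteration in [2] updates the index without kernel weights and selects windows by a different statistic, and we make no claim about its output.

The paper is organized as follows. Section 2 defines the estimators. Section 3 gives the conditions, four lemmas and the three theorems. Section 4 discusses their scope.

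## 2 Estimation Procedures

### 2.1 The jump-preserving profile criterion

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from (1.1), with $X\in\mathbb R^p$ and $p\ge2$. The parameter set is $\Theta=\{\beta:|\beta|=1,\ \beta_1\ge0\}$, and the first coordinate of $\beta_0\in\Theta$ is positive. On the logarithmic scale, the LPRE loss is $\rho(x)=2\cosh x$, up to an additive constant.

For a symmetric kernel $K$, put
$$k_c=K,\qquad k_l=2K\,I_{[-1,0)},\qquad k_r=2K\,I_{[0,1]}.$$
With $t_i=X_i^{\mathrm T}\beta$ and $s_i=(t_i-u)/h$, define

$$W_v(u;\beta)=\inf_{\theta\in\mathbb R^2}\frac{\sum_i k_v(s_i)\,\rho(\log Y_i-\theta_1-\theta_2s_i)}{\sum_i k_v(s_i)},\qquad v=c,l,r,$$

with $W_v=\infty$ for an empty window. Let $\tau\ge0$ be a trimming function and write $\tau_j=\tau(X_j)$. The jump-preserving criterion is

$$Q_0(\beta)=\frac1n\sum_{j=1}^n\tau_j\min_{v=c,l,r}W_v(t_j;\beta). \tag{2.1}$$

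This is [2, (2.4)] with trimming and with weights normalized as in MAVE. Remark 3.2 explains why normalization is needed. Since $2k_c=k_l+k_r$, we always have $W_c\ge\min(W_l,W_r)$. The centred fit can therefore be dropped from (2.1).

### 2.2 A penalty for one-sided fits

The threshold of [4] suggests the family

$$Q_\lambda(\beta)=\frac1n\sum_{j=1}^n\tau_j\min\{W_c,\ W_l+\lambda,\ W_r+\lambda\}(t_j;\beta).$$

The value $\lambda=\infty$ gives the ordinary centred criterion. We study $\lambda=0$ and

$$\lambda=n^{\alpha}(nh)^{-1/2},\qquad 0<\alpha<1/100. \tag{2.2}$$

The criterion may be discontinuous in $\beta$. By a *minimizer* we therefore mean a point of $\Theta$ at which $Q_\lambda\le\inf_\Theta Q_\lambda+1/n$. Let $\widehat\beta$ be any measurable minimizer for $\lambda=0$, and let $\widetilde\beta$ be one for (2.2).

## 3 Asymptotic Properties

We assume the following conditions.

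**(C1)** $X$ has a compactly supported $C^1$ density on $\mathbb R^p$. The function $\tau$ is $C^1$, and the density is positive on the support of $\tau$.

**(C2)** The link $g$ is right continuous, with $m\ge0$ jump points $u_1<\dots<u_m$ and jump sizes $d_k\ne0$. Each branch of $g$ extends to a $C^3$ function on $\mathbb R$. Each hyperplane $x^{\mathrm T}\beta_0=u_k$ meets $\{\tau>0\}$. If $m=0$, then $\tau(x)g'(x^{\mathrm T}\beta_0)\neq0$ for some $x$.

**(C3)** $K$ is a symmetric density, positive on $(-1,1)$ and zero elsewhere. It is $C^1$ on $[-1,1]$, with $K'(1-)<0$.

**(C4)** $h\asymp n^{-\gamma}$ with $1/5\le\gamma<1/4$.

**(C5)** $\varepsilon>0$ is independent of $X$, and $E\varepsilon^q<\infty$ for all real $q$. Moreover, $E\varepsilon=E\varepsilon^{-1}$ and $\sigma^2=\operatorname{Var}(\varepsilon+\varepsilon^{-1})>0$.

**Remark 3.1** Condition (C3) allows the Epanechnikov kernel. Condition (C4) contains the usual order $n^{-1/5}$ and implies the condition $nh^4\to\infty$ of [2]. Condition (C5) holds when $\log\varepsilon$ is a centred normal or uniform variable independent of $X$.

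Put $U=X^{\mathrm T}\beta_0$, $e=\log\varepsilon$, $F=E\rho(e)$ and $\xi=\rho(e)-F$. By (C5), $E\rho'(e)=0$ and

$$\Lambda(x):=E\rho(e+x)-F=F(\cosh x-1).$$

Let $f$ be the density of $U$. Write $\bar\tau(u)=E\{\tau(X)\mid U=u\}$, $w=f\bar\tau$ and $\Sigma(u)=\operatorname{Cov}(X\mid U=u)$. Define

$$L(s)=K(s)\operatorname{sgn}s,\qquad \varrho(s)=\frac{\int L(x)L(x+s)\,dx}{\int K^2},\qquad \kappa=\frac2\pi\Big(\int K^2\Big)\int_{-2}^2\frac{\varrho'(s)^2}{\sqrt{1-\varrho(s)^2}}\,ds.$$

We have $0<\kappa<\infty$, because $\varrho$ is Lipschitz, $|\varrho(s)|<1$ for $s\ne0$, and $1-\varrho(s)\asymp|s|$ near zero. The limit laws involve the matrices

$$\Omega=\kappa\sigma^2E\{\bar\tau(U)^2\Sigma(U)\},\qquad H=F\,E\{\bar\tau(U)g'(U)^2\Sigma(U)\},$$

$$J=2K(0)F\sum_{k=1}^m(\cosh d_k-1)\,w(u_k)\Sigma(u_k).$$

Wherever $f(u)>0$, the null space of $\Sigma(u)$ is spanned by $\beta_0$. The same is thus true of $\Omega$, of $H$ when $m=0$, and of $J$ when $m\ge1$. A superscript $+$ denotes the Moore–Penrose inverse.

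In the proofs, $\delta=\beta-\beta_0$, $C_X$ bounds $|X|$, and $\delta_0$ is a small constant. The positive constants $c$ and $C$ may change from line to line. We use the scales

$$a=(nh)^{-1/2},\qquad b=(\sqrt n h)^{-1},\qquad \bar a=n^{0.01}a,\qquad r=n^{-0.49}.$$

By (C4),

$$h^2=O(a),\quad a=b\sqrt h,\quad b=o(h),\quad r/h=O(n^{-0.24}),\quad r/a=O(n^{-0.09}),\quad r=o(h\sqrt{\bar a}). \tag{3.1}$$

The pair $(u,\beta)$ always satisfies $1/2\le|\beta|\le2$, with $u$ within a small fixed distance of $\{x^{\mathrm T}\beta:x\in\operatorname{supp}\tau\}$. On this domain the density $f_\beta(u)$ of $X^{\mathrm T}\beta$ is bounded below. This density, the mean $\mu_\beta(u)=E(X\mid X^{\mathrm T}\beta=u)$ and the conditional covariance are $C^1$ in $(u,\beta)$.

Let $s=(X^{\mathrm T}\beta-u)/h$ and $f_v=h^{-1}Ek_v(s)$. For a function $G$ of $(X,e)$, put

$$E_vG=\frac{E\{k_v(s)G\}}{hf_v},\qquad \widehat E_vG=\frac{\sum_ik_v(s_i)G_i}{nhf_v},\qquad \zeta_v=\widehat E_v\xi,\qquad D=\frac{\zeta_r-\zeta_l}{2}.$$

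The probability law corresponding to $E_v$ is $P_v$. Borrowing notation from [3], we write $A\prec B$, or $A=O_\prec(B)$, if for all $\eta,q>0$ the bound $|A|\le n^\eta B$ holds simultaneously for all parameter values with probability $1-O(n^{-q})$.

We need three standard bounds. If $|G|\le C\rho(e)$ in the window, Rosenthal's inequality gives

$$(\widehat E_v-E_v)G\prec a(E_vG^2)^{1/2}+a^2. \tag{3.2}$$

Suppose also that $G$ is a function of $e$ times a fixed power of $s$. If $(u,\beta)$ moves by at most $y\in[1/n,h]$, the increment has variance $O(a^2y/h)$, so

$$(\widehat E_v-E_v)G\ \text{ changes by }\ O_\prec(a\sqrt{y/h}). \tag{3.3}$$

Uniformity in these two bounds follows from a net of mesh $n^{-10}$. All summands used below have parameter derivatives bounded by $n^2\rho(e_i)$, except where $t_i$ crosses $u$. At each net point, only $O_\prec(1)$ observations lie within $Cn^{-10}$ of $u$, and each contributes $O_\prec(a^2)$.

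Finally, the Berry–Esseen theorem gives, for each $(u,\beta)$ and $x>0$,

$$\sup_zP(|D-z|\le xa)\le C(x+a). \tag{3.4}$$

All three bounds remain valid if one observation is omitted, or if the sample size is Poisson with mean $n$.

Define
$$B_v=\min_\theta E_v\Lambda\{g(U)-\theta_1-\theta_2s\}.$$
For $|\delta|\le\delta_0$, the range of $U$ in a window contains at most one jump point. Let $u_k$ be the jump point nearest to $u$, and put
$$\pi_v=\min\{P_v(U<u_k),\,P_v(U\ge u_k)\}.$$
If $m=0$, put $\pi_v=0$.

**Lemma 3.1** *Under (C1)–(C5), the following hold.*

(i) *$\zeta_v\prec a$ and $W_v=F+\zeta_v+B_v+O_\prec(a^2+a\sqrt{B_v})$.*

(ii) *For $|\delta|\le\delta_0$,*
$$B_v=\Lambda(d_k)\pi_v+O(\pi_v^2+h\pi_v+a^2+|\delta|^2),\qquad B_v\ge c\pi_v-C(a^2+|\delta|^2).$$

(iii) *If $m=0$ and $|\delta|\le\delta_0$, then*
$$B_v=\tfrac12Fg'(u)^2\delta^{\mathrm T}\Sigma(u)\delta+O(|\delta|^3+h|\delta|^2+a|\delta|+a^2).$$

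(iv) *Consider the pairs with $|\delta|\le r$ and $\min_k|u-u_k|>h+C_Xr$. Between two such pairs at distance $O(r)$, the quantity $R_v=W_v-F-\zeta_v$ changes by $O_\prec(a^2n^{-c})$.*

**Proof** (i) Let $G_\theta=\rho(e+g(U)-\theta_1-\theta_2s)-\rho(e)$, and put $\ell(\theta)=E_vG_\theta$ and $\widehat\ell(\theta)=\widehat E_vG_\theta$. Then

$$W_v=F+\frac{\zeta_v+\min\widehat\ell}{\widehat E_v1},\qquad \zeta_v\prec a,\qquad \widehat E_v1-1\prec a. \tag{3.5}$$

Since $\rho''\ge2$, the Hessian of $\ell$ is bounded below on all of $\mathbb R^2$. By (3.2), so is that of $\widehat\ell$, with probability $1-O(n^{-q})$. For either function, the excess over the minimum is therefore at most $C$ times the squared gradient.

The minimizer $\theta^*$ of $\ell$ is bounded. Since $\Lambda(x)\ge Fx^2/2$, we have $E_vG_{\theta^*}^2\le CB_v$. Thus (3.2) gives $\widehat\ell(\theta^*)-B_v\prec a\sqrt{B_v}+a^2$ and $\nabla\widehat\ell(\theta^*)\prec a$. As $B_v$ is bounded, (3.5) proves (i).

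(ii) Let $N$ be the event of $P_v$-probability $\pi_v$ in the definition of $\pi_v$. Let $\theta^0$ describe the tangent line at $u$ of the branch that applies off $N$. Then

$$g(U)-\theta_1^0-\theta_2^0s=\{\pm d_k+O(h+|\delta|)\}I_N+O(h^2+|\delta|). \tag{3.6}$$

Since $\Lambda$ is even,
$$\ell(\theta^0)=\pi_v\{\Lambda(d_k)+O(h+|\delta|)\}+O(h^4+|\delta|^2),\qquad \nabla\ell(\theta^0)=O(\pi_v+h^2+|\delta|).$$
This proves the expansion.

For the lower bound, note that $P_v(N^c)\ge1/2$ and that $s$ has a bounded density under $P_v$. Hence
$$E_v(I_N-\theta_1-\theta_2s)^2\ge c|\theta|^2+\pi_v(1-\sqrt2|\theta|)_+^2\ge c'\pi_v.$$
Combine this with (3.6), the triangle inequality in $L^2(P_v)$, and $\Lambda(x)\ge Fx^2/2$.

(iii) For a suitable $\theta^0$, Taylor expansion gives
$$g(U)-\theta_1^0-\theta_2^0s=-g'(u)\,\delta^{\mathrm T}\{X-\mu_{\beta_0}(u)\}+O(h^2+|\delta|^2).$$
Given $s$, the vector in braces has mean $O(h+|\delta|)$ and second moment $\Sigma(u)+O(h+|\delta|)$. So $\ell(\theta^0)$ has the stated expansion, and $\nabla\ell(\theta^0)=O(h^2+|\delta|^2)$.

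(iv) Take $\theta^0=(g(u),hg'(u))$ and $q_\theta(s)=\frac12h^2g''(u)s^2-\theta_1-\theta_2s$. The residual at $\theta^0+\theta$ is $e+q_\theta(s)+O(h^3+r)$. The last term is a function of $X$ and is $O(an^{-c})$. For $\theta\prec a$, Taylor expansion and (3.2) give

$$\widehat\ell(\theta^0+\theta)=\widehat E_v\{\rho'(e)q_\theta(s)\}+\frac F2\int k_vq_\theta^2+O_\prec(a^2n^{-c}).$$

Both the left side and the quadratic on the right are minimized at points $\theta\prec a$. By (3.5), $R_v$ is therefore, up to $O_\prec(a^2n^{-c})$, a fixed quadratic form in
$$h^2g''(u),\quad \zeta_v,\quad \widehat E_v1-1,\quad \widehat E_v\rho'(e),\quad \widehat E_v\{\rho'(e)s\},\quad \widehat E_v\{\rho'(e)s^2\}.$$
Each of these is $O_\prec(a)$. By (3.1) and (3.3), each changes by $O_\prec(an^{-c})$. ∎

Below, $A$ denotes a deterministic union of a bounded number of intervals. It may depend on $n$, and $|A|$ is its length.

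**Lemma 3.2** *Assume (C1)–(C5), and let $\varphi$ be one of $\zeta_c,\zeta_l,\zeta_r,|D|$. For $|\delta|\le\delta_0$,*

$$\frac1n\sum_j\tau_jI_A(U_j)\varphi(t_j;\beta)=\int_Aw(u)\varphi(u;\beta)\,du+O_\prec(a|\delta|+a^2\sqrt h).$$

**Proof** Fix $\beta$. Let $\nu_n$ be the measure with mass $\tau_jI_A(U_j)/n$ at $t_j$, and let $\nu=E\nu_n$. The density of $\nu$ is within $C|\delta|$ of $wI_A$ in $L^1$. So it suffices to prove $V:=\int\varphi\,d(\nu_n-\nu)\prec a^2\sqrt h$. We may take the sample size to be Poisson with mean $n$, because it then equals $n$ with probability at least $cn^{-1/2}$.

Partition the line into intervals $I$ of length $h$, and let $V_I$ be their contributions to $V$. On a dyadic subinterval of length $y\ge1/n$, the measure $\nu_n-\nu$ has mass $O_\prec(\sqrt{y/n})$, and $\varphi$ oscillates by $O_\prec(a\sqrt{y/h})$. Approximate $\varphi$ by step functions on successive dyadic partitions of $I$. Each of the $O(\log n)$ levels contributes

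$$O_\prec\Big(\frac hy\cdot\sqrt{\frac yn}\cdot a\sqrt{\frac yh}\Big)=O_\prec(1/n).$$

The remainder at $y\asymp1/n$ is $O_\prec(a^2h)=O_\prec(1/n)$. Hence $V_I\prec1/n$. All moments of $V_I$ are polynomially bounded, so $\|V_I\|_q=O(n^{\eta-1})$ for all $q$ and $\eta>0$.

There are $O(1/h)$ nonzero terms $V_I$, and those belonging to every third interval are independent. Rosenthal's inequality gives
$$V-EV\prec h^{-1/2}/n=a^2\sqrt h.$$

Mecke's formula [9, Theorem 4.1] states that $E\sum_{z\in\mathcal P}G(z,\mathcal P)=n\int EG(z,\mathcal P\cup\{z\})\,dP(z)$ for a Poisson process $\mathcal P$ of intensity $nP$. Inserting an observation at the evaluation point adds $\omega\xi$ to $\zeta_v$ or $D$, where $\omega=O(a^2)$ does not depend on $\xi$ or $\mathcal P$. Thus $EV=0$ when $\varphi=\zeta_v$. When $\varphi=|D|$, the identity $E\xi=0$ and (3.4) give

$$\big|E(|D+\omega\xi|-|D|)\big|\le2E\big[|\omega\xi|\,I\{|D|\le|\omega\xi|\}\big]=O(a^3).$$

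This is $O(a^2\sqrt h)$, which proves the claim for fixed $\beta$.

For uniformity, take a net of mesh $n^{-10}$. At a net point, each $t_j$ falls within $Cn^{-10}$ of an earlier $t_i$ with conditional probability $O(n^{-9})$. So only $O_\prec(1)$ indices have such a close neighbour, and together they contribute $O_\prec(a/n)$. The other summands and the integral vary by $O_\prec(n^{-5})$ across the cell. ∎

The identity $\min(\zeta_l,\zeta_r)=\frac12(\zeta_l+\zeta_r)-|D|$ shows that the choice of side enters through

$$T_A(\beta)=\int_Aw(u)|D(u;\beta)|\,du,\qquad T=T_{\mathbb R}.$$

The next lemma is the main step. In it, $\beta$ ranges over the Euclidean ball $|\delta|\le\delta_0$. The proof splits $X_i$ into its conditional mean and a conditionally centred part, a device also used for a smooth profile criterion in [16].

**Lemma 3.3** *Assume (C1)–(C5).*

(i) *For every $q\ge2$,*
$$\|T_A(\beta)-T_A(\beta')\|_q\le C_q\,b\,\min(1,|A|+h)^{1/2}\,|\beta-\beta'|.$$
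*The corresponding increment of $\int_Aw\zeta_v\,du$ has $L^q$ norm at most $C_qa|\beta-\beta'|$.*

(ii) *There are random vectors $S_n\xrightarrow{d}N(0,\Omega)$ such that, for every positive sequence $y=o(h)$,*
$$\sup_{|\delta|\le y}|T(\beta)-T(\beta_0)-b\,\delta^{\mathrm T}S_n|=o_p(by).$$

**Proof** We have $\int_Aw\zeta_v\,du=n^{-1}\sum_i\xi_i\omega_\beta(t_i)$, where $\omega_\beta$ is a kernel average of $wI_A/f_v$. The derivatives of $\omega_\beta(t)$ in $t$ and $\beta$ are $O(1/h)$ within distance $h$ of $\partial A$, and $O(1)$ elsewhere. Rosenthal's inequality bounds the gradient by $C_qa$ in $L^q$. This proves the second assertion of (i). The rest takes four steps.

*Step 1: The gradient.* Let $\phi\in C^1$ satisfy $|\phi(0)|\le2$ and $|\phi'|\le2$. Put

$$T_{A,\phi}=a\int_Aw\,\phi(D/a)\,du,\qquad\text{where}\quad D(u)=\frac1{nh}\sum_i\xi_iL_u\Big(\frac{t_i-u}h\Big),\quad L_u=\frac{k_r}{2f_r}-\frac{k_l}{2f_l}.$$

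As a function of $(t_1,\dots,t_n)$, $T_{A,\phi}$ is Lipschitz. It is $C^1$ where the $t_i$ are distinct and avoid $\partial A$. Let $D^{(i)}$ be $D$ without its $i$th term. Then $|D-D^{(i)}|\le Ca^2|\xi_i|$, and differentiation in $t_i$ gives

$$\partial_iT_{A,\phi}=\frac{\xi_i}{nh}\int\frac{(wI_A)(t_i-hs)}{f_\beta(t_i)}\{1+O(h)\}\,\phi'\Big(\frac{D^{(i)}(t_i-hs)}a+O(a|\xi_i|)\Big)\,dL(s). \tag{3.7}$$

Here $dL$ has an atom of mass $2K(0)$ at zero. That term comes from the moving discontinuity of $D$ at $u=t_i$, by the mean value theorem.

The gradient in $\beta$ is $\sum_iX_i\partial_iT_{A,\phi}$, plus a term from the dependence of $f_v$ on $\beta$. The latter is at most $C\int w(|\zeta_l|+|\zeta_r|)$, which is $O(a)$ in $L^q$.

We claim that $\sum_i\mu_\beta(t_i)\partial_iT_{A,\phi}$ is also $O(a)$ in $L^q$. Let $\mu$ be a coordinate of $\mu_\beta$, extended from a neighbourhood of $\operatorname{supp}w$ to a compactly supported $C^1$ function. The corresponding coordinate of the sum is the derivative at $x=0$ of $T_{A,\phi}$ when each $t_i$ is moved to $\psi_x(t_i)=t_i+x\mu(t_i)$.

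Substitute $\psi_x(u)$ for $u$ in the integral. The kernel argument becomes $\{\psi_x(t_i)-\psi_x(u)\}/h$. It keeps its sign, so it never crosses the discontinuity of the kernel. Its derivative $\{\mu(t_i)-\mu(u)\}/h$ is bounded in the window. The derivative of $D$ therefore has the form
$$\dot D(u)=\frac1{nh}\sum_i\xi_i\,c(t_i,u),\qquad |c(t,u)|\le CI\{|t-u|\le h\},$$
and $\|\dot D(u)\|_q\le C_qa$. Differentiating the weight, the Jacobian and the endpoints of $A$ produces only integrals and finitely many values of $O(a+|D|)$. This proves the claim. Uniformly in $\phi$, we obtain

$$\nabla T_{A,\phi}(\beta)=\sum_i\{X_i-\mu_\beta(t_i)\}\,\partial_iT_{A,\phi}+O_{L^q}(a). \tag{3.8}$$

Given $(t_i,\xi_i)_{i\le n}$, the partial derivatives are fixed. The vectors $X_i-\mu_\beta(t_i)$ are then independent, centred and bounded. By (3.7), the $L^q$ norm of the sum is at most

$$\frac{C_q}{nh}\Big\|\Big(\sum_i\xi_i^2I\{\operatorname{dist}(t_i,A)\le h\}\Big)^{1/2}\Big\|_q\le C_qb\min(1,|A|+h)^{1/2}.$$

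For $0<\eta<1$, let $\phi_\eta$ be smooth, even and convex, with $\phi_\eta(x)=|x|$ for $|x|\ge\eta$. Integrate (3.8) along a segment with $\phi=\phi_\eta$, and let $\eta\to0$. Since $a=b\sqrt h$, this proves (i).

*Step 2: Smoothing the absolute value.* From now on $A=\mathbb R$, and $T_\eta$ stands for $T_{\mathbb R,\phi_\eta}$. Define

$$\Gamma_i(\beta)=\{X_i-\mu_\beta(t_i)\}\frac{w(t_i)}{f_\beta(t_i)}\int\phi_\eta'\Big(\frac{D^{(i)}(t_i-hs;\beta)}a\Big)dL(s),\qquad S_{n,\eta}=\frac1{\sqrt n}\sum_i\xi_i\Gamma_i(\beta_0).$$

Define $S_n$ in the same way, with $\operatorname{sgn}$ in place of $\phi_\eta'$.

For $\eta'<\eta$, the derivative of $\phi=\phi_{\eta'}-\phi_\eta$ vanishes outside $[-\eta,\eta]$. By (3.4) and (3.7),
$$E(\partial_iT_{\mathbb R,\phi})^2\le C(\eta+a)/(nh)^2.$$
Apply (3.8), integrate along a segment and let $\eta'\to0$. The same conditioning applies to $S_n-S_{n,\eta}$. This gives

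$$\begin{aligned}\|(T-T_\eta)(\beta)-(T-T_\eta)(\beta_0)\|_2&\le Cb|\delta|\,(\sqrt{\eta+a}+\sqrt h),\\ \|S_n-S_{n,\eta}\|_2&\le C\sqrt{\eta+a}.\end{aligned} \tag{3.9}$$

*Step 3: The smoothed gradient is nearly constant.* Fix $\eta$, on which constants may now depend. Equations (3.7) and (3.8), with the same conditioning, give

$$\nabla T_\eta(\beta)=\frac b{\sqrt n}\sum_i\xi_i\Gamma_i(\beta)+o_{L^2}(b). \tag{3.10}$$

Let $|\delta|\le h$ and $\Delta_i=\Gamma_i(\beta)-\Gamma_i(\beta_0)$. This vector does not involve $\xi_i$. Let $E_j$ denote integration over $\xi_j$ alone. For $i\ne j$,
$$E(\xi_i\xi_j\Delta_i^{\mathrm T}\Delta_j)=E\{\xi_i\xi_j(\Delta_i-E_j\Delta_i)^{\mathrm T}(\Delta_j-E_i\Delta_j)\}.$$
Consequently,

$$E\Big|\sum_i\xi_i\Delta_i\Big|^2\le\sigma^2\sum_iE|\Delta_i|^2+\sigma^2\sum_{i\ne j}E|\Delta_i-E_j\Delta_i|^2. \tag{3.11}$$

For fixed $s$, write $D^{(i)}(t_i-hs;\beta)/a=a\sum_{j\ne i}\xi_jc_j(\beta)$. The coefficients are bounded and satisfy
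$$E(c_j^2\mid X_i)\le Ch,\qquad E[\{c_j(\beta)-c_j(\beta_0)\}^2\mid X_i]\le C|\delta|.$$
So the change in this sum between $\beta_0$ and $\beta$ has second moment $O(|\delta|/h)$. In particular, $E|\Delta_i|^2\le C|\delta|/h$.

Let $z_\beta$ be the sum without its $j$th term. Given $X_i$, it is independent of observation $j$, and
$$\phi_\eta'(z_\beta+a\xi_jc_j)-\phi_\eta'(z_\beta)=a\xi_jc_j\phi_\eta''(z_\beta)+O(a^2\xi_j^2c_j^2).$$
Subtract the same identity at $\beta_0$. Comparing $\Delta_i$ with its value at $\xi_j=0$, we find
$$E|\Delta_i-E_j\Delta_i|^2\le C(a^2|\delta|+a^4h)=\frac Cn\Big(\frac{|\delta|}h+a^2\Big).$$
By (3.11), $n^{-1/2}\sum_i\xi_i\Delta_i\to0$ in $L^2$, uniformly over $|\delta|\le y$.

Integrate (3.10) and use (3.9), letting first $n\to\infty$ and then $\eta\to0$. For each $|x|\le1$, this gives
$$\frac{T(\beta_0+yx)-T(\beta_0)}{by}-x^{\mathrm T}S_n\xrightarrow{p}0.$$
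By (i) with $q>p$ and Kolmogorov's criterion, the first term is tight as a continuous process in $x$. The vectors $S_n$ are bounded in $L^2$. The convergence is therefore uniform in $x$.

*Step 4: The limit of $S_n$.* Put $G_i=\int\operatorname{sgn}D^{(i)}(U_i-hs;\beta_0)\,dL(s)$, which is bounded. Given $(U_i,\xi_i)_{i\le n}$, the vector $S_n$ is a sum of independent centred terms, with covariance

$$\frac1n\sum_i\xi_i^2\,\bar\tau(U_i)^2\,\Sigma(U_i)\,G_i^2. \tag{3.12}$$

Condition on observations 1 and 2, with $U_1\ne U_2$ in $\operatorname{supp}w$. Consider the processes $s\mapsto D^{(i)}(U_i-hs;\beta_0)/a$, $i=1,2$. By the multivariate central limit theorem, their finite-dimensional laws converge to those of two independent centred stationary Gaussian processes with correlation function $\varrho$.

The signs of two centred jointly normal variables with correlation $x$ have product mean $(2/\pi)\arcsin x$. Fubini's theorem and bounded convergence thus show that the conditional mean of $G_1^2$ tends to

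$$\frac2\pi\iint\arcsin\varrho(s-s')\,dL(s)\,dL(s')=-\frac2\pi\Big(\int K^2\Big)\int\arcsin\varrho\;d\varrho'=\kappa.$$

The last equality is integration by parts. Likewise, the conditional mean of $G_1^2G_2^2$ tends to $\kappa^2$. By exchangeability, (3.12) converges to $\Omega$ in $L^2$. Since $n^{-3/2}\sum_i|\xi_i|^3\to0$ in probability, the conditional Lyapunov theorem completes the proof. ∎

Part (i) and Kolmogorov's chaining bound imply

$$\Big\|\sup_{|\delta|\le y}|T(\beta)-T(\beta_0)|\Big\|_q\le C_qby,\qquad 0<y\le\delta_0. \tag{3.13}$$

A union bound over dyadic $y$ gives $T(\beta)-T(\beta_0)\prec b(|\delta|+1/n)$. The same statements hold with $a$ in place of $b$ for $\int_Aw\zeta_v$, and for $T_A$ when $|A|=O(h)$.

**Lemma 3.4** *Assume (C1)–(C5). Let $\lambda=0$, or let $\lambda$ satisfy (2.2); if $m=0$, allow also $\lambda=\infty$. Then all minimizers of $Q_\lambda$ converge to $\beta_0$ in probability. If $m\ge1$, then with probability tending to one,*

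$$\frac1n\sum_j\tau_j\min_v\pi_v(t_j;\beta)\ge c\min(|\delta|,|\delta|^2/h)\quad\text{for all }\beta\in\Theta\text{ with }r\le|\delta|\le\delta_0. \tag{3.14}$$

**Proof** Choose $x_0$ with $\tau(x_0)>0$. If $m\ge1$, take it on the first jump hyperplane, and if $m=0$, take it with $g'(x_0^{\mathrm T}\beta_0)\ne0$. Let $\mathcal O$ be a ball about $x_0$, of small radius $c_1$, on which $\tau$ and the density of $X$ are bounded below.

Write $\beta_0=\beta\cos\vartheta+\beta^\perp\sin\vartheta$, where $\beta^\perp$ is a unit vector orthogonal to $\beta$. On $\Theta$ we have $\sin\vartheta\asymp|\delta|$. For small $c$, consider the two sets
$$\mathcal O_\pm=\{x\in\mathcal O:\ |(x-x_0)^{\mathrm T}\beta|\le2c|\delta|,\ \ \pm(x-x_0)^{\mathrm T}\beta^\perp\ge c_1/2\}.$$
On them, $\pm(x-x_0)^{\mathrm T}\beta_0\ge c|\delta|$.

Suppose that $X_j\in\mathcal O$ and $|(X_j-x_0)^{\mathrm T}\beta|\le c|\delta|$. Each window at $t_j$ then gives each of $\mathcal O_\pm$ probability at least $c'\min(1,|\delta|/h)$. Slabs form a Vapnik–Chervonenkis class, so the proportion of such $j$ is at least $c'|\delta|-O_p(n^{-1/2})$, uniformly in $\beta$. This proves (3.14).

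Now let $|\delta|\ge\eta$ for a fixed $\eta>0$. The values of $g(U)$ on $\mathcal O_+$ and $\mathcal O_-$ differ by at least $c_\eta$. For the same indices $j$, both sets have conditional probability at least $c'$, given any value of $X^{\mathrm T}\beta$ in the window. Hence
$$B_v\ge\tfrac12F\,E_v\operatorname{Var}\{g(U)\mid X^{\mathrm T}\beta\}\ge c'_\eta.$$
By Lemma 3.1(i), $Q_\lambda(\beta)-Fn^{-1}\sum_j\tau_j\ge c_\eta''-o_p(1)$, uniformly for $|\delta|\ge\eta$. At $\beta_0$ this difference is $o_p(1)$, because every point has an admissible window with $\pi_v=0$. Consistency follows. ∎

We now isolate the noise in the criterion. Let
$$A_l=\bigcup_k[u_k-h,u_k),\qquad A_r=\bigcup_k[u_k,u_k+h],$$
and let $A_0$ be the complement of their union. With all functions evaluated at $(t_j;\beta)$, set

$$M_j=\min\{W_c,W_l+\lambda,W_r+\lambda\}-F,\qquad N_j=\begin{cases}\zeta_v+\lambda,&U_j\in A_v,\ v=l,r,\\ \min(\zeta_l,\zeta_r),&U_j\in A_0,\ \lambda=0,\\ \zeta_c,&U_j\in A_0,\ \lambda>0.\end{cases}$$

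Write $\chi=I\{\lambda=0\}$. Lemma 3.2 and the bounds following (3.13) give, for $|\delta|\le\delta_0$,

$$\frac1n\sum_j\tau_j\{N_j(\beta)-N_j(\beta_0)\}=-\chi\{T(\beta)-T(\beta_0)\}+O_\prec(a|\delta|+a^2\sqrt h). \tag{3.15}$$

**Theorem 3.1** *Under (C1)–(C5), if $g$ has no jump, then*

$$\sqrt n\,h\,(\widehat\beta-\beta_0)\xrightarrow{d}N(0,H^+\Omega H^+).$$

*The covariance has rank $p-1$. In particular, $\sqrt n|\widehat\beta-\beta_0|\to\infty$ in probability.*

**Proof** Let $\lambda$ be any of the values in Lemma 3.4. Parts (i) and (iii) of Lemma 3.1 give
$$M_j=N_j+\tfrac12Fg'(t_j)^2\delta^{\mathrm T}\Sigma(t_j)\delta+O(|\delta|^3+h|\delta|^2)+O_\prec(a|\delta|+a^2).$$
Apply (3.15) and the law of large numbers. On any shrinking neighbourhood of $\beta_0$,

$$Q_\lambda(\beta)-Q_\lambda(\beta_0)=-\chi\{T(\beta)-T(\beta_0)\}+\tfrac12\delta^{\mathrm T}H\delta+o_p(|\delta|^2)+O_\prec(a|\delta|+a^2). \tag{3.16}$$

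Take $\lambda=0$. Since $a=b\sqrt h$, this has the form

$$Q_0(\beta)-Q_0(\beta_0)=-\{T(\beta)-T(\beta_0)\}+\frac b{2y}\,\delta^{\mathrm T}\Xi\,\delta+o_p\Big(by+\frac by|\delta|^2\Big), \tag{3.17}$$

with $y=b$ and $\Xi=H$. Note that $y=o(h)$ and $1/n=o(by)$.

On $\Theta$ we have $\beta_0^{\mathrm T}\delta=-|\delta|^2/2$, so $\delta^{\mathrm T}\Xi\delta\ge c|\delta|^2$ near $\beta_0$. We use the usual shell argument (compare [8]). By Lemma 3.4, we may work on an event of probability tending to one on which (3.17) applies at the minimizer with a small remainder. A minimizer with $2^iy\le|\delta|<2^{i+1}y$, $i\ge0$, then forces $|T(\beta)-T(\beta_0)|\ge c4^iby$. By (3.13), this has probability $O(2^{-i})$. Summing over $i$ gives $\widehat\beta-\beta_0=O_p(y)$.

Put $\delta=yx$. By Lemma 3.3(ii), the right side of (3.17), divided by $by$, equals
$$-x^{\mathrm T}S_n+\tfrac12x^{\mathrm T}\Xi x+o_p(1)$$
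uniformly on bounded sets. On such sets $(\Theta-\beta_0)/y$ converges to the orthogonal complement of $\beta_0$, where $\Xi$ is positive definite. Therefore
$$(\widehat\beta-\beta_0)/y=\Xi^+S_n+o_p(1),$$
which proves the theorem. ∎

**Remark 3.2** Without normalization, even consistency can fail. Let $m=0$, and consider the criterion [2, (2.4)] with the trimming weights $\tau_j$. After multiplication by $2/n^2$, it equals $n^{-1}\sum_j\tau_j\min_{v=l,r}(f_v\widehat E_v1)W_v$. By Lemma 3.1, this is
$$F\Psi(\beta)+O(|\delta|^2)+o_p(1),\qquad \Psi(\beta)=E\{\tau(X)f_\beta(X^{\mathrm T}\beta)\}.$$
Its minimizer is thus inconsistent whenever the gradient of $\Psi$ along the sphere is nonzero at $\beta_0$.

**Theorem 3.2** *Under (C1)–(C5), if $g$ has at least one jump, then*

$$\sqrt n\,(\widehat\beta-\beta_0)\xrightarrow{d}N(0,J^+\Omega J^+),$$

*and the covariance has rank $p-1$.*

**Proof** We treat $\lambda=0$ and (2.2) together. In both cases $\lambda+\max_v|\zeta_v|=o(\bar a)$ uniformly, with probability $1-O(n^{-q})$.

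*Step 1: Every minimizer satisfies $|\delta|<r$.* For $|\delta|\le\delta_0$, Lemma 3.1 gives

$$W_v-F\ge\zeta_v+2c\pi_v-C|\delta|^2-O_\prec(a^2). \tag{3.18}$$

Call $j$ exceptional if $U_j$ lies within $2C_X|\delta|+h\sqrt{\bar a}$ of one of the points $u_k$ or $u_k\pm h$. Suppose that $U_j\in A_r$ and $j$ is not exceptional. Then the left and centred windows each contain an interval of length $h\sqrt{\bar a}$ on either side of the jump. Since $K(s)\asymp1-|s|$, we get $\pi_l,\pi_c\ge c\bar a$, which dominates $\lambda$ and the $\zeta_v$. The case $U_j\in A_l$ is symmetric. Hence, for all $j$,

$$M_j(\beta)\ge N_j(\beta)+c\min_v\pi_v-C|\delta|^2-\bar a\,I\{j\text{ exceptional}\}-O_\prec(a^2).$$

At $\beta_0$, the windows used in $N_j$ have $\pi_v=0$. Thus $M_j(\beta_0)\le N_j(\beta_0)+O_\prec(a^2)$.

The proportion of exceptional indices is $O_\prec(|\delta|+h\sqrt{\bar a})$. Moreover, $\bar a=o(b)$ and $h\bar a^{3/2}=O(n^{0.015}a^2)$. By (3.14) and (3.15), for $r\le|\delta|\le\delta_0$,

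$$Q_\lambda(\beta)-Q_\lambda(\beta_0)\ge c\min(|\delta|,|\delta|^2/h)-C|\delta|^2-O_\prec(b|\delta|+n^{0.015}a^2).$$

For small $\delta_0$, the second term is at most half of the first. Also,
$$\min(|\delta|,|\delta|^2/h)\ge n^{0.01}b|\delta|\ge n^{0.02}a^2.$$
So the right side exceeds $1/n$ throughout this range, with probability tending to one. Together with Lemma 3.4, this completes Step 1.

*Step 2: Expansion for $|\delta|\le r$.* We compute the change in $n^{-1}\sum_j\tau_j(M_j-N_j)$ between $\beta_0$ and $\beta$. A term is called negligible if it is $O_p(a^2n^{-c})$ uniformly in $\beta$. Let $z_j$ be the distance from $U_j$ to the nearest jump point $u_k$, and let $C_1=2C_X+1$. We split the indices into four classes, none of which depends on $\beta$.

(a) *$z_j>h+2h\sqrt{\bar a}$.* No window meets a jump, and $M_j-N_j\prec a^2$. If $\lambda>0$, then $M_j-N_j=R_c$, and Lemma 3.1(iv) applies.

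If $\lambda=0$, suppose first that $|D(U_j;\beta_0)|>an^{-0.1}$. By (3.3), $D$ changes by only $O_\prec(an^{-0.12})$. So one side $v$ attains the minima in both $M_j$ and $N_j$ for all $|\delta|\le r$. Then $M_j-N_j=R_v$, and Lemma 3.1(iv) applies again. By (3.4), the remaining indices have proportion $O_p(n^{-0.1})$. This class is negligible.

(b) *$|z_j-h|\le2h\sqrt{\bar a}$.* Only an end of the window, of length $O(h\sqrt{\bar a})$, can lie across the jump. The kernel is Lipschitz there and vanishes at the endpoint. Thus $\pi_v=O(\bar a)$, and $\pi_v$ changes by $O(\sqrt{\bar a}\,r/h)$. Lemma 3.1 gives
$$W_v=F+\zeta_v+\Lambda(d_k)\pi_v+O_\prec(\bar a^{3/2}).$$
So $M_j-N_j$ changes by $O_\prec(a\sqrt{r/h}+\bar a^{3/2}+\sqrt{\bar a}\,r/h)$. The class has proportion $O_\prec(h\sqrt{\bar a})$, and $h\sqrt{\bar a}=O(\bar a)$. Its contribution is
$$O_\prec\big(a\bar a\sqrt{r/h}+\bar a^{5/2}+\bar ar\big),$$
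which is negligible by (3.1).

(c) *$C_1r<z_j<h-2h\sqrt{\bar a}$.* The window facing away from the jump has $\pi_v=0$. The other two have $\pi_v\ge c\min(r/h,\bar a)=c\bar a$. By (3.18) the first window is selected, so $M_j-N_j\prec a^2$. The class contributes $O_\prec(ha^2)$, which is negligible.

(d) *$z_j\le C_1r$.* Here $\pi_c\ge c$, while $\pi_l$ and $\pi_r$ are $O(r/h)$. So a one-sided window is selected. Let $Z$ have the law of $\delta^{\mathrm T}X$ given $U=u_k$, and put $u=u_k+t$ with $t=O(r)$.

The part of the left window across the jump is $\{0\le U-u_k<t-\delta^{\mathrm T}X\}$. By (C1), it has probability $f(u_k)E(t-Z)_++O(r^2)$. The right window is treated in the same way. Up to errors $O(r+r^2/h^2)$, we obtain
$$\pi_l=\frac{2K(0)}hE(t-Z)_+,\qquad \pi_r=\frac{2K(0)}hE(Z-t)_+.$$
Let $\Pi_k(t)$ be the smaller of these two expressions. By Lemma 3.1,
$$M_j-N_j=\Lambda(d_k)\Pi_k(t_j-u_k)+O_\prec(\bar a+r^2/h^2).$$
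The class has proportion $O_\prec(r)$. The errors therefore contribute $O_\prec(\bar ar+r^3/h^2)$, which is negligible.

The function $\Pi_k$ is $O(r/h)$ and vanishes for $|t|>C_Xr$. In particular, $\Pi_k(t_j-u_k)=0$ outside class (d). Also $\Pi_k\equiv0$ when $\delta=0$. Rosenthal's inequality and a net show that $n^{-1}\sum_j\tau_j\Pi_k(t_j-u_k)$ differs from its mean by $O_\prec\{(r/h)\sqrt{r/n}\}$, which is negligible. The mean is $\{w(u_k)+O(r)\}\int\Pi_k$.

Since $E(t-Z)_+-E(Z-t)_+=t-EZ$, the two expressions cross at $t=EZ$. Hence

$$\int\Pi_k(t)\,dt=\frac{K(0)}h\big\{E(EZ-Z)_+^2+E(Z-EZ)_+^2\big\}=\frac{K(0)}h\,\delta^{\mathrm T}\Sigma(u_k)\delta.$$

Add the four classes and use (3.15). Uniformly for $|\delta|\le r$,

$$Q_\lambda(\beta)-Q_\lambda(\beta_0)=-\chi\{T(\beta)-T(\beta_0)\}+\frac1{2h}\delta^{\mathrm T}J\delta+O_p(a^2n^{-c}). \tag{3.19}$$

For $\lambda=0$, this is (3.17) with $y=n^{-1/2}$ and $\Xi=J$, because $b/y=1/h$ and $by=a^2$. The argument following (3.17) gives $\sqrt n(\widehat\beta-\beta_0)=J^+S_n+o_p(1)$. ∎

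**Remark 3.3** The covariance in [2, Theorem 3.4] is built from $g'$ and the score $\varepsilon-\varepsilon^{-1}$. The covariance in Theorem 3.2 involves neither. Its curvature $J$ comes only from the jumps. Its noise $\Omega$ comes from the variance of the loss itself, accumulated over the smooth part of the link. Thus adding any $C^3$ function to $g$ leaves the limit law unchanged.

**Theorem 3.3** *Assume (C1)–(C5), and let $\lambda$ satisfy (2.2).*

(i) *If $g$ has at least one jump, then $|\widetilde\beta-\beta_0|=O_p(n^{-1/2-c})$ for some $c>0$.*

(ii) *If $g$ has no jump, then $Q_\lambda$ and the centred criterion $Q_\infty$ have the same minimizers with probability tending to one.*

*In both cases, $|\widetilde\beta-\beta_0|/|\widehat\beta-\beta_0|\to0$ in probability.*

**Proof** (i) Step 1 of the preceding proof and (3.19) with $\chi=0$ give
$$|\widetilde\beta-\beta_0|^2/h=O_p(a^2n^{-c}+1/n).$$
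Since $a^2h=1/n$, the assertion follows.

(ii) Lemma 3.4 and (3.16) with $\chi=0$ apply to both $Q_\lambda$ and $Q_\infty$. All their minimizers therefore satisfy $|\delta|=O_p(n^\eta a)$ for every $\eta>0$, and hence $|\delta|=o_p(b)$. For $|\delta|\le b$, Lemma 3.1 gives $W_v-F\prec a$ for all three windows, because $b^2=o(a)$. With probability tending to one, $Q_\lambda=Q_\infty$ on this whole ball. This proves (ii).

The last assertion follows by comparison with Theorems 3.1 and 3.2. ∎

**Remark 3.4** The proofs apply equally to $\rho(x)=x^2$, which gives the least squares criterion of the type considered in [10]. In (C5), replace the last two requirements by $Ee=0$ and $\sigma^2=\operatorname{Var}(e^2)>0$. Then $\Lambda(x)=x^2$. The three theorems hold with $F$ replaced by $2$ in $H$, and with $F(\cosh d_k-1)$ replaced by $d_k^2$ in $J$.

## 4 Discussion

In a smooth stretch of the link, the left and right fits are equally good, and noise decides between them. This does not change the rate at which the link is estimated there. A profile criterion, however, rewards every index that happens to make the two local losses more unequal. Under our conditions, this reward determines the first-order behaviour of the minimizer. A threshold of the kind introduced in [4] to smooth the fitted curve thus has a second role: inside the criterion, it improves the rate for the index.

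The results are asymptotic, and we report no simulations. The ordinary score grows with $g'$ while $\Omega$ does not, so in moderate samples the effect should be most visible for flat links and large errors.

Independence of $\varepsilon$ and $X$ is used in an essential way. If $E(\varepsilon+\varepsilon^{-1}\mid U)$ varies, its slope competes with the noise in the choice of side, and our theorems do not cover that case. We also have not determined the exact rate or the limit law of $\widetilde\beta$.
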